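# Robust Synergy of Two-Sided Graph Side-Information in Weak Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Tan, and Suh observed that a user similarity graph and a movie similarity graph can be synergistic: neither lowers the sample complexity of matrix completion, yet the pair does. Their examples, which concern exact recovery, require a tie between two terms of a maximum. We ask whether synergy can survive a perturbation of the parameters, and how large it can be. We study better-than-chance prediction of unseen ratings, in an extension of their model where users as well as movies may be atypical and the noise level depends on both communities. With two communities on each side, we construct an open set of parameters on which either graph alone leaves the threshold exactly unchanged, while the pair strictly lowers it. With a large number \(k\) of communities, we construct such a set on which the gain is of order \(\log k\). In both constructions each graph is contiguous to an Erdős–Rényi graph. We also prove that the gain of two graphs over the better single graph is \(O(\log k)\) in two settings: for logarithmic-degree graphs, and for arbitrary graphs when the aspect ratio and the irregularity of the rating table are bounded. The results are information-theoretic, and our estimators take exponential time.

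**Key words.** Matrix completion, graph side-information, synergy, stochastic block model, Kesten–Stigum threshold.

**AMS subject classifications.** 68Q87, 62B10, 05C80.

## 1. Introduction

A recommender system often has two networks at its disposal besides its ratings: one among the users and one among the items. Both are costly to collect, and it is natural to assess each by the number of ratings that it saves. Zhang, Tan, and Suh [22] found that such separate assessments can mislead. There are parameters at which each graph alone saves nothing, while the two together save a constant fraction of the ratings.

Their sample complexity bound has the form \(\max\{U(G_1),V(G_2),W\}\), where \(G_1\) is the user graph and \(G_2\) is the movie graph. A formula of this form can show the effect only if \(U\) and \(V\) are equal in the absence of graphs. Accordingly, the effect appears on a curve in the plane of noise parameters [22, Example 3.6(iv)]. In the simpler model added in the later version of that paper, it appears when there are as many users as movies. An arbitrarily small perturbation destroys it.

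We show that synergy can also be stable. We allow atypical users in addition to the atypical movies of [22], let the noise level depend on the communities of both user and movie, and ask how many ratings are needed to predict unseen ratings better than chance.

**Main Contributions.**

1. With two communities on each side, synergy holds on a set that is open in all parameters: the aspect ratio, the four entries of the rating table, and the four graph parameters (Theorem 3.1). On this set the matrix is nearly square, the ratings are very noisy, and the graphs are sparse and assortative.
2. With a large number \(k\) of communities and sparse disassortative graphs, synergy holds on an open set with a gain of order \(\log k\) (Theorem 3.2).
3. The order \(\log k\) is optimal in two settings (Theorem 3.3). One allows arbitrary graphs, with bounded aspect ratio and bounded irregularity of the table. The other allows every table and aspect ratio, with the logarithmic-degree graphs used in [22].

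These results concern weak completion. They do not address the gap between the exact recovery bounds of [22].

**Related Works.** The information-theoretic study of graph-aided completion began with Ahn et al. [4], and two graphs were considered in [21, 22]. The later version of [22] also uses "synergy" for a weaker effect, in which one graph helps alone and the other helps only after it. We use only the strict meaning above.

In contextual block models whose sources all observe one binary label, signal-to-noise ratios add, so every informative source moves the threshold [7, 12]; see [9] for a recent multi-layer extension. Computational interactions between modalities are studied in [19].

Our gains occur below the Kesten–Stigum threshold. Recovery in that range is known for a single graph with sufficiently many communities [2, 5]. What is new here is that one graph provably leaves the threshold unchanged while two lower it.

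Several tools come from earlier work. Second-order expansions of tree recursions are used in [15, 17, 18], the reduction to trees in [14], and contraction bounds in [1, 16]. Revealed labels are known to trigger discontinuous transitions [20], and guessing them recalls the Maxwell decoder [13]. Held-out samples convert recovery into detection in [8]. Our second moment argument uses an inequality from [3, 5], and our level-set argument is in the spirit of [6].

**Outline.** Section 2 defines the problem and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds on the thresholds, and Section 6 lists open questions. Three calculations are deferred to the appendices.

## 2. Problem statement

### 2.1. Notation

We write \(\|\cdot\|\), \(\|\cdot\|_F\), and \(\langle\cdot,\cdot\rangle\) for the operator norm, Frobenius norm, and Frobenius inner product. The Euclidean norm of a vector is \(|\cdot|\), the entrywise product is \(\circ\), and the semidefinite order is \(\preceq\). Logarithms are natural. "With high probability" (w.h.p.) refers to \(n\to\infty\) with all other parameters fixed.

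### 2.2. Model

There are \(n\) users and \(m=\lfloor\gamma n\rfloor\) movies, with \(k\ge2\) communities on each side. User \(i\) has a community \(g_i\in[k]\) and a sign \(s_i\in\{\pm1\}\), which is negative if the user is atypical. Movie \(j\) has a community \(h_j\) and a sign \(t_j\). All these variables are independent and uniform. The *types* are the signed basis vectors \(x_i=s_ie_{g_i}\) and \(y_j=t_je_{h_j}\).

A nonzero *table* \(\mu\in(-1,1)^{k\times k}\) specifies the mean ratings
\[
M_{ij}=x_i^\top\mu y_j=s_it_j\,\mu_{g_ih_j}.
\]
Given the types, the ratings \(V_{ij}\in\{\pm1\}\) are independent with means \(M_{ij}\).

### 2.3. Observations

Each rating is observed independently with probability \(p=D/\sqrt{nm}\). We call \(D\) the *rate*; the sample complexity is \(D\sqrt{nm}\). Given the communities, the two graphs are independent of each other and of all other variables. We use two kinds of stochastic block model.

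- A *sparse* \(G_1\) joins two users with probability \(a_1/n\) if they share a community, and \(b_1/n\) otherwise, where \(a_1,b_1>0\).
- A *logarithmic* \(G_1\) uses the probabilities \(a_1(\log n)/n\) and \(b_1(\log n)/n\), where also \(a_1\ne b_1\).

The graph \(G_2\) is defined likewise with \(m,a_2,b_2\). For a sparse graph with parameters \((a,b)\), put
\[
d=\frac{a+(k-1)b}{k},\qquad \tau=\frac{a-b}{kd}.
\]
The learner knows all parameters.

### 2.4. Objective

**Definition 2.1.** *Weak completion* is possible if some estimator \(N\in[-1,1]^{n\times m}\) satisfies
\[
\liminf_{n\to\infty}\frac{\mathbb E\langle N,M\rangle}{nm}>0 .
\]
Let \(D_\emptyset,D_1,D_2,D_{12}\) be the infimal rates at which this is possible with no graph, with \(G_1\), with \(G_2\), and with both. The graphs are *synergistic* if \(D_\emptyset=D_1=D_2>D_{12}\).

Guessing \(+1\) with probability \((1+N_{ij})/2\) predicts an unseen rating correctly with probability \((1+N_{ij}M_{ij})/2\). Weak completion therefore means beating chance by a constant. Since data can be discarded, it is monotone in the rate, and \(D_{12}\le D_1,D_2\le D_\emptyset\).

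**Remark 2.2.** The ratings of [22] correspond to \(k=2\), \(s_i\equiv1\), and a table with rows \(\pm(1-2\theta_A,\,2\theta_R-1)\). That paper takes exactly equal communities and an arbitrary set of atypical movies. Uniform signs are equivalent to worst-case signs, because the learner can multiply rows and columns by random signs.

## 3. Main results

Define
\[
D_{\rm KS}=\frac{k^2}{\|\mu\|^2},\qquad D_*=\frac{k}{\|\mu\circ\mu\|},\qquad \bar\mu^2=\frac{\|\mu\|_F^2}{k^2},\qquad \bar\gamma=\sqrt\gamma+\frac1{\sqrt\gamma}.
\]
The first quantity is the Kesten–Stigum threshold of the ratings. The *irregularity* \(\iota(\mu)\ge1\) is the largest mean square of a row or column of \(\mu\), divided by \(\bar\mu^2\).

**Theorem 3.1.** *There are absolute constants \(\delta,c\in(0,1)\) such that the following hold whenever \(k=2\), \(|\gamma-1|<\delta\), \(\|\mu\|<\delta\), and both graphs are sparse.*

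*(a) If \((a_i-b_i)^2\le2(a_i+b_i)\) for \(i=1,2\), then \(D_\emptyset=D_1=D_2=D_{\rm KS}\).*

*(b) If the smaller singular value of \(\mu\) exceeds \((1-\delta)\|\mu\|\), and \(2-\delta<a_i<2\) and \(b_i<\delta\) for \(i=1,2\), then \(D_{12}\le(1-c)D_{\rm KS}\).*

The hypotheses of (b) define a nonempty open set and imply \((a_i-b_i)^2<2(a_i+b_i)\). The graphs are therefore synergistic throughout this set. By [14], each is also contiguous to the Erdős–Rényi graph of the same mean degree, so no test reliably tells it apart from a graph without communities. We make no attempt to estimate \(\delta\) and \(c\).

**Theorem 3.2.** *There is an absolute constant \(c>0\) with the following property. For every sufficiently large \(k\), there are a nonempty open set \(\mathcal U\) of pairs \((\gamma,\mu)\) with \(1/2<\gamma<2\) and \(\iota(\mu)<2\), and a nonempty open set \(\mathcal V\) of pairs \((a,b)\) with \(a<b\), such that for \((\gamma,\mu)\in\mathcal U\):*

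*(a) If both graphs are sparse with parameters in \(\mathcal V\), then each is contiguous to an Erdős–Rényi graph, and*
\[
D_\emptyset=D_1=D_2=D_{\rm KS}\ge c(\log k)D_{12}.
\]

*(b) If both graphs are logarithmic, then \(\min\{D_1,D_2\}\ge c(\log k)D_{12}\).*

**Theorem 3.3.** *Let \(k,\gamma,\mu\) be arbitrary.*

*(a) For any two graphs that depend on the types and ratings only through the communities,*
\[
D_{12}\ge D_*\ge\frac{D_\emptyset}{4\bar\gamma\,\iota(\mu)\log(2k)}.
\]

*(b) If both graphs are logarithmic, then*
\[
D_{12}\ge\frac{\min\{D_1,D_2\}}{160\log(2k)}.
\]

Each part of Theorem 3.3 matches the corresponding part of Theorem 3.2 up to an absolute constant.

**Example 3.4.** Consider the following mean ratings from typical users to typical movies.

| | Action | Romance |
|---|---|---|
| Men | \(\epsilon\) | \(-\epsilon'\) |
| Women | \(-\epsilon'\) | \(\epsilon\) |

The signs agree with Table 1 of [22], but likes are stronger than dislikes. The singular values are \(\epsilon\pm\epsilon'\). If \(\epsilon\) and \(\epsilon'/\epsilon\) are small, then this table and all nearby tables satisfy the conditions of Theorem 3.1.

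**Remark 3.5.** Here is the idea behind Theorem 3.1. At rate \(D_{\rm KS}\), a small accuracy \(r\) on one side produces an accuracy of about \(r+(C-1)r^2\) on the other. Without a graph, \(C=0\). A nearly critical graph pools weak evidence about the community over its large components, and our estimates give \(\sqrt{\pi/2}\le C\le\sqrt2\) in the critical limit. A round trip loses accuracy with one graph because \(\sqrt2<2\), and gains accuracy with two because \(2\sqrt{\pi/2}>2\).

## 4. Proof of Achievability

### 4.1. Selection from a list

For \(N\in[-\frac12,\frac12]^{n\times m}\), let \(\operatorname{gain}(N)=\langle N,M\rangle-\|N\|_F^2\).

**Lemma 4.1.** *Suppose that a list \(\mathcal L\) of such matrices is computed from the available graphs, a sample of rate \(D_0\), and independent randomness. Let \(p'=D'/\sqrt{nm}\). If, for a constant \(c>0\), w.h.p. some \(N^*\in\mathcal L\) satisfies*
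\[
p'\operatorname{gain}(N^*)\ge\log|\mathcal L|+cn,
\]
*then weak completion is possible at rate \(D_0+D'\).*

*Proof.* Split the observed entries at random into a training sample of rate \(D_0\) and a validation sample of rate \(D'\). Build \(\mathcal L\) from the first, and return the member that maximizes
\[
\Phi(N)=\sum_{(i,j)\text{ in validation}}\log(1+V_{ij}N_{ij}).
\]

Condition on the types, the training sample, and the list. W.h.p. there are \(O(n)\) training entries. Every other entry enters the validation sample independently with probability \(p'+O(n^{-2})\). Using \(\log(1+z)\ge z-z^2\) for \(|z|\le\frac12\), we get, uniformly in \(N\),
\[
\mathbb E\Phi(N)\ge p'\operatorname{gain}(N)-O(1),\quad \operatorname{Var}\Phi(N)=O(n),\quad \mathbb Ee^{\Phi(N)}\le e^{p'\langle N,M\rangle+O(1)}. \tag{4.1}
\]

Thus \(\Phi(N^*)\ge\log|\mathcal L|+3cn/4\) w.h.p. By Markov's inequality and a union bound, w.h.p. every member with \(p'\langle N,M\rangle\le cn/4\) scores less than \(\log|\mathcal L|+cn/2\). The output therefore has \(\langle N,M\rangle>cn/(4p')\) w.h.p., and this is of order \(nm\). ∎

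### 4.2. The local tree

Suppose that the available graphs are sparse. Consider the following tree, whose root has a uniform type.

- A user has \(\mathrm{Poisson}(D\sqrt\gamma)\) movie children, and a movie has \(\mathrm{Poisson}(D/\sqrt\gamma)\) user children. These children have uniform types, and their edges carry ratings drawn from the model.
- If the graph on its side is available, a vertex also has \(\mathrm{Poisson}(d)\) *graph children* on that side. Each has a uniform sign. It belongs to its parent's community with probability \(a/(kd)\), and to each other community with probability \(b/(kd)\).

For every fixed depth, the empirical distribution of neighborhoods in the observed data, together with their types, converges in probability to the law of this tree. This is the standard local limit of a sparse multitype random graph [10, Chapter 3].

Suppose that we observe the tree, its ratings, and the types of certain vertices. For a user root, let \(\hat x\) be the posterior mean of its type, and put \(Q=\mathbb E\hat x\hat x^\top\). Primes denote the corresponding quantities for a movie root.

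The subtrees attached by ratings form the root's *rating part*, and those attached by graph edges form its *graph part*. The two parts are independent given the root's type, and the graph part depends only on its community.

Consider a movie child with rating \(V\) whose own subtree gives the posterior mean \(\hat y\). It contributes the likelihood factor \(1+x^\top z\), where \(z=V\mu\hat y\). The rating part therefore has likelihood
\[
L_x=\prod_z(1+x^\top z)
\]
relative to the law \(\mathbb P_0\) in which the root's ratings are uniform. Under \(\mathbb P_0\), the vectors \(z\) form a Poisson process. Its intensity \(\nu\) is symmetric under \(z\mapsto-z\) and is supported on \(|z|\le\|\mu\|\). Given \(x\), the intensity is \((1+x^\top z)\nu\). If the children have matrices \(Q'\) and \(Q\), respectively, then
\[
R:=\int zz^\top d\nu=D\sqrt\gamma\,\mu Q'\mu^\top,\qquad R'=\frac D{\sqrt\gamma}\,\mu^\top Q\mu. \tag{4.2}
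\]

Given \(x\), the sum \(\xi=\sum z\) has mean \(Rx\) and covariance \(R\). Estimating \(e^\top x\) linearly from \(e^\top\xi\) gives \(e^\top Qe\ge(e^\top Re/k)^2/(e^\top Re+e^\top R^2e/k)\). Hence
\[
Q\succeq\frac{R}{k^2+k\|R\|}. \tag{4.3}
\]

Let \(\mathcal G_R\) denote the Gaussian channel \(x\mapsto R^{1/2}x+\mathcal N(0,I)\). If \(R\preceq\tilde R\), then \(\mathcal G_R\) can be simulated from \(\mathcal G_{\tilde R}\).

**Lemma 4.2.** *Take a sequence of symmetric finite intensities whose supports shrink to zero and whose second moment matrices converge to \(R\). Given \(x\), the sum \(\xi\) converges in law to \(\mathcal N(Rx,R)\). Under \(\mathbb P_0\), the vector \((L_x)_x\) is bounded in \(L^2\) and converges in law to the vector of likelihood ratios of \(\mathcal G_R\).*

*Proof.* The cumulants of \(\xi\) of order at least three tend to zero, both given \(x\) and under \(\mathbb P_0\). Moreover,
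\[
\log L_x=x^\top\xi-\tfrac12\sum(x^\top z)^2+O\Big(\sum|z|^3\Big).
\]
Under \(\mathbb P_0\), the two sums converge in probability to \(x^\top Rx\) and zero. Finally, \(\mathbb E_0L_x^2=\exp\int(x^\top z)^2d\nu\) is bounded. ∎

For \(k=2\), the sum and difference of the coordinates of \(x\) are independent uniform signs \(u,v\), and \(uv\) encodes the community. The channel \(\mathcal G_{2rI}\) amounts to observing \(\sqrt r\,u\) and \(\sqrt r\,v\) in independent standard Gaussian noise. Let \(F(r)\) be the second moment of the posterior mean of \(u\). Appendix A shows that
\[
\frac r{1+r}\le F(r)\le\frac r{1+5r/7}. \tag{4.4}
\]
In particular, \(F(2r)\le2F(r)\).

### 4.3. Guessing seeds

Make each vertex a *seed* independently with probability \(\omega>0\). In this subsection and the next, \(Q,Q'\) refer to the infinite tree of rate \(D_0\) in which the types of all seeds are revealed. Then (4.2) holds, and \(Q,Q'\succeq\omega I/k\). Put \(\Delta=\operatorname{tr}(Q\mu Q'\mu^\top)\).

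**Lemma 4.3.** *With the same graphs and no revealed types, weak completion is possible at every rate above \(D_0+4\bar\gamma\,\omega\log(2k)/\Delta\).*

*Proof.* Choose a random seed set and enumerate its type assignments. W.h.p. there are \((2k)^{\omega(n+m)+o(n)}\) of them. For each assignment, compute the tree posterior means \(\hat x_i,\hat y_j\) from the depth-\(\ell\) training neighborhoods, using zero if a neighborhood is not a tree. Put \(N_{ij}=\hat x_i^\top\mu\hat y_j/2\).

For the correct assignment, local convergence shows that the averages of \(x_i\hat x_i^\top\) and \(\hat x_i\hat x_i^\top\) both converge to the depth-\(\ell\) matrix \(Q_\ell\). The same holds for movies. Thus
\[
\frac{\operatorname{gain}(N)}{nm}\to\frac14\operatorname{tr}(Q_\ell\mu Q'_\ell\mu^\top)
\]
in probability. By martingale convergence, the right side tends to \(\Delta/4\) as \(\ell\to\infty\). Apply Lemma 4.1. ∎

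Taking \(\omega=1\) and \(D_0=0\) gives
\[
D_\emptyset\le4\bar\gamma\log(2k)/\bar\mu^2. \tag{4.5}
\]

The lemma also gives a short proof of the expected bound
\[
D_\emptyset\le D_{\rm KS}. \tag{4.6}
\]
Fix \(D_0>D_{\rm KS}\). Evaluate (4.3) and its movie counterpart on the top singular vectors of \(\mu\), and multiply. Since \(Q,Q'\) are positive definite, (4.2) yields
\[
(1+\|R\|/k)(1+\|R'\|/k)\ge(D_0/D_{\rm KS})^2>1.
\]
So \(\max\{\|R\|,\|R'\|\}\) is bounded below independently of \(\omega\). By (4.3), the same is true of
\[
\Delta=\frac{\operatorname{tr}(QR)}{D_0\sqrt\gamma}=\frac{\sqrt\gamma\operatorname{tr}(Q'R')}{D_0}.
\]
Letting \(\omega\to0\) in Lemma 4.3 proves (4.6).

### 4.4. Two graphs and two communities

Let \(S\) be the size of a Galton–Watson tree with \(\mathrm{Poisson}(1)\) offspring. It is almost surely finite, and
\[
\mathbb P(S=s)=e^{-s}s^{s-1}/s!\sim(2\pi)^{-1/2}s^{-3/2}.
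\]
Consider \(S\) vertices with a common uniform community and independent signs, each observed through \(\mathcal G_{2rI}\). By symmetry, the matrix \(Q\) of the root is a multiple of the identity. Write it as \(\Psi(r)I/2\).

**Lemma 4.4.** *There is \(r_0\in(0,1]\) such that \(\Psi(r)\ge r+r^2/5\) for \(0\le r\le r_0\).*

*Proof.* Write \(F=F(r)\). Let \(X,Y\) be the posterior means of the root's signs \(u,v\) from its own observation. Let \(\Gamma\) be the posterior mean of \(uv\) from \(S\) and the other vertices.

These three sources have joint density \(1+XY\Gamma\) relative to the product of their marginal laws. The full posterior mean of \(u\) is \((X+Y\Gamma)/(1+XY\Gamma)\). Taking expectations under the product law, and using \(1/(1+z)\ge1-z\),
\[
\Psi(r)=\mathbb E\frac{(X+Y\Gamma)^2}{1+XY\Gamma}\ge F+F(1-2F)\,\mathbb E\Gamma^2. \tag{4.7}
\]

Each other vertex supplies its own product \(X_iY_i\). Given \(uv\), these products are independent, with mean \(uvF^2\) and second moment \(F^2\). Linear estimation from their sum gives
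\[
\mathbb E\Gamma^2\ge\mathbb E\frac{(S-1)F^2}{1+(S-1)F^2}.
\]
Rescale by \(z=sF^2\) and apply Fatou's lemma:
\[
\liminf_{r\to0}\frac{\mathbb E\Gamma^2}{F}\ge\frac1{\sqrt{2\pi}}\int_0^\infty\frac{dz}{\sqrt z\,(1+z)}=\sqrt{\frac\pi2}.
\]
By (4.4) and (4.7), \(\Psi(r)\ge r+(\sqrt{\pi/2}-1-o(1))r^2\). Finally, \(\sqrt{\pi/2}>6/5\). ∎

*Proof of Theorem 3.1(b).* Set \(\zeta=r_0^2/400\), \(\omega=11\zeta^2\), and \(D_0=(1-\zeta)D_{\rm KS}\). We claim that, for small enough \(\delta\), the seeded tree with both graphs satisfies
\[
Q,Q'\succeq(r_0/2)I. \tag{4.8}
\]

Otherwise, take a sequence of counterexamples with \(\delta\to0\) along which \(Q,Q',R,R'\) converge. Let \(q\le r_0\) be twice the smallest eigenvalue among the limits of \(Q\) and \(Q'\). By (4.2) and the hypothesis on the singular values, the limits of \(R,R'\) are at least \(2(1-\zeta)qI\).

Consider the cluster reached from the root through graph edges alone. Since \((a_i,b_i)\to(2,0)\), it converges in total variation to a \(\mathrm{Poisson}(1)\) tree lying in one community. Given the types, the rating parts of its vertices are independent, and Lemma 4.2 applies to their sums \(\xi\).

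For a fixed finite cluster, the posterior mean in the limiting Gaussian experiment is a bounded continuous function of these sums. Use this function as an estimator along the sequence, except that a seed root reports its own type. Its mean squared error converges, and it bounds the optimal error from above. Applying this on both sides gives
\[
q\ge\omega+(1-\omega)\Psi((1-\zeta)q)\ge\omega+q-2\zeta q+q^2/10.
\]
This says that \(0\ge\zeta^2+(q-10\zeta)^2/10\), which is false. So (4.8) holds.

It follows that \(\Delta\ge r_0^2\|\mu\|^2/4=r_0^2/D_{\rm KS}\). We may assume \(\bar\gamma\le3\). Lemma 4.3 now gives
\[
D_{12}\le\big(1-\zeta+200\zeta^2/r_0^2\big)D_{\rm KS}=(1-\zeta/2)D_{\rm KS}. \qquad ∎
\]

### 4.5. Two graphs and many communities

Let \(k\) be large and put \(\Lambda=(\log k)/1500\). For a table with a simple top singular value, write
\[
\mu=\sigma(ff'^\top+E),\qquad \sigma=\|\mu\|/k,
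\]
where \(f,f'\) are top singular vectors of length \(\sqrt k\). Then \(E^\top f=Ef'=0\) and \(D_{\rm KS}=\sigma^{-2}\).

Let \(\mathcal U\) be the set of pairs \((\gamma,\mu)\) such that:

- \(1/2<\gamma<2\), \(\iota(\mu)<2\), and \(\bar\mu^2>\Lambda\sigma^2\);
- every entry of \(f\) and \(f'\) differs from \(1\) by less than \(1/k\);
- every row and column of \(E\) has \(\ell_1\) norm less than \(3\sqrt{k\Lambda}\).

This set is open. With \(J\) the all-ones matrix, it contains \(\gamma=1\) and \(\mu=\sigma\big(J+\sqrt{k\Lambda}\,(I-J/k)\big)\) for \(\sigma=1/(2\sqrt{k\Lambda})\).

Let \(\mathcal V\) be the open set of pairs \(0<a<b\) satisfying
\[
\frac{d\tau^2}2<\Big(1-\frac1{\log k}\Big)\frac{\log(k-1)}{k-1},\qquad
\frac{a\log\frac ad+(k-1)b\log\frac bd}{2k}>\log k-2. \tag{4.9}
\]
At \(a=0\) and \(d=2k(\log k-2)\), the two left sides are \(k(\log k-2)/(k-1)^2\) and \(\frac d2\log\frac k{k-1}\). Both inequalities hold there for large \(k\), so \(\mathcal V\) is nonempty by continuity.

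By [5, Theorem 1], a sparse graph with \(d\tau^2<2\log(k-1)/(k-1)\) is contiguous to \(G(n,d/n)\). This proves the contiguity claim of Theorem 3.2. It also shows that the likelihood ratio of \(G_1\) relative to \(G(n,d/n)\) is at most \(n\) w.h.p.

That ratio is the average, over all \(k^n\) community assignments, of the ratio conditional on the assignment. Hence w.h.p. at most \(ne^{2n}\) assignments have conditional ratio at least \(e^{n(\log k-2)}\). For the true assignment, the normalized logarithm of the conditional ratio converges in probability to the second left side in (4.9). So w.h.p. the true assignment is among them.

A logarithmic graph gives an even shorter list. Spectral clustering recovers its communities w.h.p., up to a permutation and \(o(n)\) errors [11]. Enumerating permutations and errors gives \(e^{o(n)}\) assignments that include the true one.

In either case, combine the two lists with all choices of signs, and let \(\mathcal L\) consist of the resulting mean matrices divided by two. W.h.p. \(\log|\mathcal L|\le3(n+m)\) and \(M/2\in\mathcal L\), and the gain of \(M/2\) is \((1+o(1))nm\bar\mu^2/4\). Lemma 4.1 with \(D_0=0\) gives
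\[
D_{12}\le12\bar\gamma/\bar\mu^2\le26D_{\rm KS}/\Lambda. \tag{4.10}
\]

### 4.6. One logarithmic graph

**Proposition 4.5.** *For logarithmic graphs and arbitrary \(k,\gamma,\mu\), we have \(\min\{D_1,D_2\}\le160\log(2k)D_*\).*

*Proof.* Put \(C=80\log(2k)\), \(D=CD_*\), and \(A=(D\sqrt\gamma/k)\,\mu\circ\mu\). For a set \(H\) of movie communities, let \(\rho_\alpha(H)=\sum_{\beta\in H}A_{\alpha\beta}\). We first show that \(D_1\le2D\) if some \(H\) satisfies
\[
\sum_\alpha\frac{\rho_\alpha(H)^2}{1+\rho_\alpha(H)}>4\gamma|H|\log(2ek). \tag{4.11}
\]

Enumerate the \(e^{o(n)}\) user community assignments supplied by \(G_1\). Also enumerate the set of movies with communities in \(H\), which w.h.p. has size \(m|H|/k+o(n)\), and their types. The logarithm of the number of guesses is at most \((n\gamma|H|/k)\log(2ek)+o(n)\).

For each guess, use a training sample of rate \(D\) to compute
\[
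\xi_i=\sum_{j\text{ observed}:\,h_j\in H}V_{ij}t_j\mu_{g_ih_j}.
\]
Let \(\hat s_i\) be \(\xi_i/(1+\rho)\) clipped to \([-1,1]\), where \(\rho=\rho_{g_i}(H)\). Set \(N_{ij}=\hat s_it_j\mu_{g_ih_j}/2\) if \(h_j\in H\), and \(N_{ij}=0\) otherwise.

For the correct guess, \(s_i\xi_i\) has mean and variance \(\rho+o(1)\). Hence \(\mathbb E(s_i-\hat s_i)^2\le1/(1+\rho)+o(1)\). The \(\hat s_i\) are independent given the types, so w.h.p.
\[
\frac{D\operatorname{gain}(N)}{\sqrt{nm}}=\frac14\sum_i\rho_{g_i}\big(1-(s_i-\hat s_i)^2\big)+o(n)\ge\frac n{4k}\sum_\alpha\frac{\rho_\alpha^2}{1+\rho_\alpha}-o(n).
\]
Lemma 4.1 gives \(D_1\le2D\).

It remains to find \(H\) on one of the two sides. Let \(u,v\ge0\) be unit top singular vectors of \(\mu\circ\mu\), and put \(w=v/\sqrt\gamma\). Then \(\sum_\alpha A_{\alpha\beta}u_\alpha w_\beta=Cv_\beta^2\), so the terms \(A_{\alpha\beta}u_\alpha w_\beta\) sum to \(C\). Exchanging users and movies preserves these terms and reverses the comparison between \(u_\alpha\) and \(w_\beta\). We may thus assume that the terms with \(u_\alpha\le w_\beta\) sum to at least \(C/2\).

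Let \(\theta_1=\gamma^{-1/2}\) and \(\theta_0=\theta_1/(4\sqrt k)\). The terms with \(w_\beta<2\theta_0\) sum to at most \(C/4\). For \(\theta\in[\theta_0,\theta_1]\), define
\[
H_\theta=\{\beta:w_\beta\ge\theta\},\qquad c_\alpha(\theta)=\min\{1,u_\alpha/\theta\}.
\]
If \(u_\alpha\le w_\beta\), then \(\int_{w_\beta/2}^{w_\beta}2\theta c_\alpha\,d\theta\ge u_\alpha w_\beta/2\). With integrals over \([\theta_0,\theta_1]\), we obtain
\[
\int2\theta\sum_\alpha c_\alpha\rho_\alpha(H_\theta)\,d\theta\ge\frac C8,\qquad
\int2\theta\sum_\alpha c_\alpha^2\,d\theta\le\log(16k),\qquad
\int2\theta\gamma|H_\theta|\,d\theta\le1.
\]
For \(c\in[0,1]\), we have \(\rho^2/(1+\rho)\ge2c\rho-c^2(1+\rho)\ge c\rho-c^2\). Since \(C/8>\log(16k)+4\log(2ek)\) for \(k\ge2\), some \(H_\theta\) satisfies (4.11). ∎

## 5. Proof of Converse

### 5.1. Both graphs

*Proof of Theorem 3.3.* Let \(D<D_*\), and reveal all communities. The graphs are then irrelevant. Each observed rating is the output of a binary symmetric channel with input \(s_it_j\) and contraction coefficient \(\mu_{g_ih_j}^2\).

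We apply the information-percolation bound [16, Theorem 2]. It states that the mutual information between \(s_i\) and \(t_j\), given the observations, is at most \(\log2\) times the probability that \(i\) and \(j\) are connected when pairs are opened independently with probabilities \(O_{ij}=p\mu_{g_ih_j}^2\).

W.h.p. \(\|O\|=D/D_*+o(1)\). Counting walks, the connection probabilities sum to at most
\[
\sum_{\ell\ge0}\mathbf 1^\top O(O^\top O)^\ell\mathbf 1\le\frac{\sqrt{nm}}{1-\|O\|}=O(n).
\]
Each sign is uniform given the observations, because all signs can be flipped simultaneously. By Pinsker's inequality, the posterior mean of \(s_it_j\) therefore tends to zero in mean square, on average over \((i,j)\). Hence \(D_{12}\ge D_*\).

The row and column sums of \(\mu\circ\mu\) are at most \(k\iota(\mu)\bar\mu^2\), so \(D_*\ge1/(\iota(\mu)\bar\mu^2)\). Part (a) follows from (4.5), and part (b) from Proposition 4.5. ∎

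### 5.2. One graph and two communities

Suppose that \(k=2\), that only \(G_1\) is available, and that \(d\tau^2=(a_1-b_1)^2/(2(a_1+b_1))\le1\). Now let \(Q_\ell,Q'_\ell\) refer to the tree cut at depth \(\ell\), with the types at that depth revealed and no seeds. The observation at depth \(\ell+1\) can be simulated from the one at depth \(\ell\). These matrices therefore decrease to limits \(Q,Q'\).

**Lemma 5.1.** *If \(Q=0\), then weak completion is impossible.*

*Proof.* We follow the reduction in [14]. Fix \(i,j,\ell\), and reveal the types of all vertices at distance at least \(\ell\) from \(i\) in the union of \(G_1\) and the sampled pairs. W.h.p. these include \(j\).

The number of unrevealed vertices is bounded in probability. Their posterior is a product of edge and non-edge factors. Missing ratings contribute constants. Since each community has \(n/2+o(n)\) users, the non-edges at an unrevealed user contribute \(e^{-d}(1+o(1))\), whatever its type.

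The posterior is thus asymptotically the tree posterior. Hence \(\mathbb E\big|\mathbb E[M_{ij}\mid\text{data}]\big|\le\|\mu\|\sqrt{\operatorname{tr}Q_\ell}+o(1)\). Let \(\ell\to\infty\). ∎

For a channel from a binary input \(g\) to an output \(O\), let \(\eta\) be the least number such that
\[
\operatorname{Var}\mathbb E[\phi(g)\mid O]\le\eta\operatorname{Var}\phi(g)
\]
for every prior and every function \(\phi\). Two standard rules follow from successive conditioning. For conditionally independent outputs, \(1-\eta\ge\prod_i(1-\eta_i)\). For channels in series, \(\eta\le\eta_1\eta_2\). A binary symmetric channel with correlation \(\tau\) has \(\eta=\tau^2\).

For a rating part with intensity \(\nu\), put
\[
A_\alpha=\tfrac12(L_{e_\alpha}+L_{-e_\alpha}),\qquad B_\alpha=\tfrac12(L_{e_\alpha}-L_{-e_\alpha}).
\]
Let \(Q^0\) be the matrix obtained from the rating part alone, and \(Q^1\) the one obtained when the root's community is also known. Let \(\varepsilon\) be the coefficient \(\eta\) from the community to the rating part. Bayes' rule gives
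\[
Q^0=\mathbb E_0\frac{BB^\top}{2(A_1+A_2)},\quad
Q^1=\operatorname{diag}\Big(\mathbb E_0\frac{B_\alpha^2}{2A_\alpha}\Big),\quad
\varepsilon=\sup_{\beta\in[0,1]}\mathbb E_0\frac{\beta(1-\beta)(A_1-A_2)^2}{\beta A_1+(1-\beta)A_2}. \tag{5.1}
\]

The integrands are jointly continuous in \(\beta\) and the positive likelihoods, and are bounded by \(A_1+A_2\). So these quantities converge in the Gaussian limit of Lemma 4.2. For a fixed table with \(\|\mu\|<1\), they are also continuous under weak convergence of the intensities. Let \(\nu,\nu'\) be subsequential weak limits of the intensities as \(\ell\to\infty\). They satisfy (4.2).

**Lemma 5.2.** *For these limiting intensities, \(Q'=Q'^0\), and*
\[
Q\preceq(1-\kappa)Q^0+\kappa Q^1\qquad\text{for some }0\le\kappa\le\min\{1,\sqrt{2\varepsilon}\}.
\]

*Proof.* Movies have no graph part, which gives the first claim. Let \(\kappa_\ell\) be the coefficient \(\eta\) from a user's community to its graph part at depth \(\ell\). It decreases to a limit \(\kappa\).

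Condition on the rating part, and apply the definition of \(\kappa_\ell\) to \(\phi(g)=\mathbb E[e^\top x\mid g,\text{rating part}]\). Averaging gives \(Q_\ell-Q^0_\ell\preceq\kappa_\ell(Q^1_\ell-Q^0_\ell)\).

The entire subtree of a graph child has coefficient at most \(\kappa_\ell+\varepsilon_\ell(1-\kappa_\ell)\) for that child's community. Apply the two rules and average over the Poisson number of children:
\[
1-\kappa_{\ell+1}\ge\exp\{-d\tau^2(\kappa_\ell+\varepsilon_\ell(1-\kappa_\ell))\}.
\]
In the limit, \(\kappa+\kappa^2/2\le-\log(1-\kappa)\le\kappa+\varepsilon\). ∎

The next estimate is proved in Appendix B.

**Lemma 5.3.** *Let \(\nu\) be a symmetric finite intensity supported on \(|z|\le\varrho<1\), with \(T=\operatorname{tr}R\le1\). Up to additive errors \(O(T^2(T+\varrho^2))\) with absolute constants,*
\[
\operatorname{tr}Q^0\le\frac T4-\frac{\|R\|_F^2}8,\qquad \operatorname{tr}Q^1\le\frac T2,\qquad \varepsilon\le\frac{\|R\|_F^2}8 .
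\]

*Proof of Theorem 3.1(a).* Take \(D=D_{\rm KS}\), so that \(D\|\mu\|^2=4\). By (4.6), Lemma 5.1, and the symmetry between the sides, it suffices to show that \(Q=Q'=0\) for small \(\delta\). Otherwise there is a sequence of parameters with \(\|\mu\|\to0\), \(\gamma\to1\), and \((Q,Q')\ne(0,0)\). Pass to a subsequence along which \(Q,Q',R,R'\), and \(\kappa\) converge.

*Case 1: the limit of \((Q,Q')\) is nonzero.* Let \(q,q'\) be the limits of \(2\|Q\|,2\|Q'\|\). In the limit, \(R\preceq2q'I\) and \(R'\preceq2qI\).

The channel \(\mathcal G_{2rI}\) has \(Q^0=F(r)I/2\), \(Q^1=F(2r)I/2\), and \(\varepsilon=F(r)^2\). To see the last identity, note that the expectation defining \(\varepsilon\) equals \(1-\mathbb E_0[A_1A_2/(\beta A_1+(1-\beta)A_2)]\). This is concave in \(\beta\) and symmetric about \(1/2\). At \(1/2\), it is the second moment of the posterior mean of \(uv\), which is \(F(r)^2\).

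Lemmas 4.2 and 5.2, together with \(F(2r)\le2F(r)\), now give
\[
q'\le F(q),\qquad q\le F(q')\big(1+\sqrt2F(q')\big).
\]
Thus both \(q\) and \(q'\) are positive. Using (4.4) twice,
\[
\frac1q\ge\frac1{F(q')}-\sqrt2\ge\frac1{q'}+\frac57-\sqrt2\ge\frac1q+\frac{10}7-\sqrt2.
\]
This is impossible because \(10/7>\sqrt2\).

*Case 2: \((Q,Q')\) tends to zero.* Put \(r=\operatorname{tr}R/4\) and \(r'=\operatorname{tr}R'/4\). Lemmas 5.2 and 5.3 give \(\kappa\le\|R\|_F/2+o(r)\), and hence
\[
\operatorname{tr}Q\le r+\tfrac18\|R\|_F\big(4r-\|R\|_F\big)+o(r^2),\qquad
\operatorname{tr}Q'\le r'-\tfrac18\|R'\|_F^2+o(r'^2).
\]
In dimension two, \(\|R\|_F\ge2\sqrt2\,r\) and \(\|R'\|_F\ge2\sqrt2\,r'\). The two quadratic terms are therefore at most \((\sqrt2-1)r^2\) and \(-r'^2\). By (4.2), far enough along the sequence,
\[
\sqrt\gamma\,r'\le\operatorname{tr}Q\le r(1+r/2),\qquad r/\sqrt\gamma\le\operatorname{tr}Q'\le r'(1-3r'/4).
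\]
If either \(r\) or \(r'\) vanished, so would \(Q\) and \(Q'\). We may thus multiply and cancel to get \(1\le(1+r/2)(1-3r'/4)\). But \(r\le\sqrt\gamma\,r'<3r'/2\), so this product is less than one. ∎

### 5.3. One graph and many communities

Consider a pair of types \(x=se_g\) and \(\tilde x=\tilde se_{\tilde g}\) with uniform marginals. Let \(\pi\) be the law of \((g,\tilde g)\), and put
\[
P=\mathbb Ex\tilde x^\top,\qquad w_{\alpha\beta}=\mathbb E[s\tilde s\mid g=\alpha,\tilde g=\beta],\qquad \lambda=f^\top Pf.
\]
Let \(\mathcal I\) be the mutual information of the two types, and \(K\) that of the two communities. Let \(W\) be the squared distance in \(L^2(\pi)\) from \(w\) to the multiples of \(ff^\top\), and put \(U=\lambda^2K+W\). Primed quantities refer to a pair of movie types and use \(f'\).

**Lemma 5.4.** *For large \(k\) and \((\gamma,\mu)\in\mathcal U\), we have \(\lambda^2\le2\) and*
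\[
\mathcal I-K\ge\max\Big\{\frac{\lambda^2+W}2-\frac K{k^2},\ \frac{\lambda^2+W}3\Big\}, \tag{5.2}
\]
*and likewise for the primed quantities. Moreover,*
\[
\sigma^{-2}|\langle P,\mu P'\mu^\top\rangle|\le|\lambda\lambda'|+K'/10+k^{-1/5}\sqrt{UU'}. \tag{5.3}
\]

The proof is in Appendix C. We also use the following inequality, established in the proof of the lower bound in [5, Theorem 1] by the method of [3]. For \(k\ge3\) and every \(\pi\) with uniform marginals,
\[
K\ge\frac{\log(k-1)}{k-1}\big(k^2\|\pi\|_F^2-1\big). \tag{5.4}
\]

*Proof of Theorem 3.2.* (a) Take \(D=D_{\rm KS}\). Let \(\mathbb P\) be the law of \(G_1\) and the observed ratings, conditioned on the high-probability event that all type frequencies are within \(n^{-1/3}\) of \(1/(2k)\). Let \(\mathbb Q\) be the law under which \(G_1\sim G(n,d/n)\) and the ratings are independent uniform signs.

Expand \(\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\) over two independent assignments of types. A matrix entry contributes the factor \(1+pM_{ij}\tilde M_{ij}\), and a pair of users contributes
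\[
1+\frac{d\tau^2}{n-d}\big(k\mathbf 1\{g_i=g_{i'}\}-1\big)\big(k\mathbf 1\{\tilde g_i=\tilde g_{i'}\}-1\big).
\]
Bound \(1+z\) by \(e^z\), and group the assignments by their polynomially many empirical joint laws. By the method of types and continuity, the second moment is at most \(\exp\{n\max\Theta+o(n)\}\), where
\[
\Theta=D\sqrt\gamma\,\langle P,\mu P'\mu^\top\rangle+\frac{d\tau^2}2\big(k^2\|\pi\|_F^2-1\big)-\mathcal I-\gamma\mathcal I',
\]
and the maximum is over joint laws with uniform marginals.

By (5.3) and \(\gamma>1/2\), the first term is at most
\[
\frac{\lambda^2+\gamma\lambda'^2}2+\frac{\gamma K'}7+\frac{k^{-1/5}}2(U+\gamma U'). \tag{5.5}
\]
By (4.9) and (5.4), the second term is at most \((1-1/\log k)K\). Now use (5.2) and \(U\le2K+W\) on both sides:
\[
\Theta\le-\Big(\frac1{\log k}-k^{-2}-k^{-1/5}\Big)K-\gamma\Big(\frac67-k^{-2}-k^{-1/5}\Big)K'-\frac{1-k^{-1/5}}2(W+\gamma W')\le0.
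\]
So the second moment is \(e^{o(n)}\). By Cauchy–Schwarz, an event of exponentially small \(\mathbb Q\)-probability has vanishing \(\mathbb P\)-probability.

Suppose that weak completion with \(G_1\) were possible at a rate \(D_0<D\). For some \(\epsilon\in(0,1)\), its estimator would satisfy \(\langle N,M\rangle\ge\epsilon nm\) with probability at least \(\epsilon\). On this event, \(\operatorname{gain}(\epsilon N/2)\ge\epsilon^2nm/4\).

Split the sample as in Lemma 4.1. By (4.1), there is \(c'>0\) such that \(\Phi(\epsilon N/2)\ge c'n\) with probability at least \(\epsilon-o(1)\). Under \(\mathbb Q\), however, \(e^{\Phi(\epsilon N/2)}\) has mean one, so this event has probability at most \(e^{-c'n}\). This is a contradiction.

Hence \(D_1\ge D_{\rm KS}\). The definition of \(\mathcal U\) is symmetric between the sides, so \(D_2\ge D_{\rm KS}\) as well. Together with (4.6) and (4.10), this proves (a).

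(b) Reveal the user communities, which makes \(G_1\) irrelevant, and take \(D=D_{\rm KS}/2\). Repeat the calculation conditionally on these communities. Now \(\pi\) is diagonal, so \(U=\lambda^2\log k+W\). The graph term disappears, and \(\mathcal I\) is replaced by \(\mathcal I-K\).

The first term of \(\Theta\) is at most half of (5.5). For large \(k\), its user terms satisfy
\[
\frac{\lambda^2}4+\frac{k^{-1/5}U}4\le\frac{\lambda^2+W}3\le\mathcal I-K.
\]
Its movie terms are at most \(\gamma\mathcal I'\), as before. Thus \(\Theta\le0\), and the same argument gives \(D_1,D_2\ge D_{\rm KS}/2\). Now apply (4.10). ∎

## 6. Conclusion and future directions

For weak completion with atypical users and movies, synergy does not require a tie. It holds on open sets of parameters, even for graphs that individually cannot be distinguished reliably from noise. In the two settings of Theorem 3.3, the largest gain of two graphs over one is of order \(\log k\).

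Three questions remain.

1. Does \(\min\{D_1,D_2\}=O(\log k)D_{12}\) hold for sparse graphs, uniformly over all tables and aspect ratios? Theorem 3.3 does not cover this case.
2. Can the gains of Theorems 3.1 and 3.2(a) be attained in polynomial time? They lie below the Kesten–Stigum threshold, which suggests that they cannot, but we prove no computational lower bound.
3. How large is the synergistic region for two communities, and what is the largest gain on it?

## Appendix A. Proof of (4.4)

The lower bound follows from linear estimation. For the upper bound, let \(Z\) be standard Gaussian. Bayes' rule and \(\operatorname{sech}z\ge e^{-z^2/2}\) give
\[
1-F(r)=e^{-r/2}\,\mathbb E\operatorname{sech}(\sqrt rZ)\ge\frac{e^{-r/2}}{\sqrt{1+r}}.
\]
We must show that the right side is at least \((7-2r)/(7+5r)\). This is immediate for \(r\ge7/2\). For \(r<7/2\), the function
\[
2\log\frac{7+5r}{7-2r}-r-\log(1+r)
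\]
vanishes at zero and has derivative
\[
\frac{r(7-r+10r^2)}{(7+5r)(7-2r)(1+r)}\ge0. \qquad ∎
\]

## Appendix B. Proof of Lemma 5.3

Let \(H\) be a polynomial in the four likelihoods, with bounded degree and coefficients. Suppose that it vanishes whenever the Poisson process has at most one point. Write \(H(z,z')\) for its value on a two-point configuration. We claim that
\[
\mathbb E_0H=\frac12\iint H(z,z')\,d\nu(z)\,d\nu(z')+O(T^3). \tag{B.1}
\]

Replace \(\nu\) by \(s\nu\). A monomial \(\prod_iL_{x_i}\) then has expectation \(e^{sc}\), where \(c=\int(\prod_i(1+x_i^\top z)-1)\,d\nu\). The linear terms integrate to zero by symmetry, so \(c=O(T)\). Thus the expectation of \(H\) at \(s=1\) is within \(O(T^3)\) of its second-order Taylor polynomial at \(s=0\). Conditioning on the number of points identifies that polynomial as \(\frac{s^2}2\iint H\). This proves (B.1).

On configurations with at most one point, \(A_\alpha=1\). On two points, \(A_\alpha=1+z_\alpha z'_\alpha\) and \(B=z+z'\).

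Let \(Z=\beta A_1+(1-\beta)A_2\). We use the following three numerators:

- \(Y=|B|^2/4\), with \(\beta=1/2\);
- \(Y=B_\alpha^2/2\), with \(Z=A_\alpha\);
- \(Y=\beta(1-\beta)(A_1-A_2)^2\), with \(\beta\) arbitrary.

Since \(|B_\alpha|\le A_\alpha\), each satisfies \(0\le Y\le Z(A_1+A_2)\). Treating \(Z\ge1/2\) and \(Z<1/2\) separately,
\[
\frac YZ=Y(2-Z)+\frac{Y(Z-1)^2}Z\le Y(2-Z)+2Y(Z-1)^2+4(A_1+A_2)(Z-1)^4.
\]
The last two terms vanish on configurations with at most one point, and are \(O(\varrho^2|z|^2|z'|^2)\) on two points. By (B.1), their expectations are within the permitted error. It remains to bound \(\mathbb E_0Y(2-Z)\).

For the first two numerators, \(\mathbb E_0B_\alpha^2=\sinh R_{\alpha\alpha}=R_{\alpha\alpha}+O(T^3)\). Also, (B.1) and symmetry give
\[
\mathbb E_0B_\alpha^2(A_{\alpha'}-1)=R_{\alpha\alpha'}^2+O(T^3).
\]
Substituting into (5.1) gives the bounds on \(\operatorname{tr}Q^0\) and \(\operatorname{tr}Q^1\).

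For the third numerator, (B.1) gives, uniformly in \(\beta\),
\[
\mathbb E_0Y(2-Z)\le\frac{1+\varrho^2}8\iint(z_1z_1'-z_2z_2')^2\,d\nu\,d\nu+O(T^3).
\]
The integral equals \(R_{11}^2+R_{22}^2-2R_{12}^2\le\|R\|_F^2\). ∎

## Appendix C. Proof of Lemma 5.4

Put \(\phi=ff^\top\), \(Z=\mathbb E_\pi\phi^2\), and \(u=k^{-2}\). Since \(P=\pi\circ w\), we have \(\lambda=\mathbb E_\pi\phi w\) and
\[
w=(\lambda/Z)\phi+\hat w,\qquad \mathbb E_\pi\hat w^2=W,\qquad \mathbb E_\pi w^2=\lambda^2/Z+W\le1.
\]
Both \(Z\) and the entries of \(\phi\) are \(1+O(1/k)\). For large \(k\), it follows that \(\lambda^2\le Z\le3/2\) and \(|\lambda\phi_{\alpha\beta}/Z|\le2\min\{1,|\lambda|\}\).

*The entropy bound.* A sign of mean \(w\) has divergence at least \(w^2/2+w^4/12\) from a uniform sign. The chain rule, data processing, and Jensen's inequality give
\[
\mathcal I-K\ge\tfrac12\mathbb E_\pi w^2+\tfrac1{12}(\mathbb E_\pi w^2)^2. \tag{C.1}
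\]
This implies the second bound in (5.2). Since the marginals are uniform, Pinsker's inequality gives
\[
|Z-1|=\Big|\sum_{\alpha,\beta}(\pi_{\alpha\beta}-u)(f_\alpha^2-1)(f_\beta^2-1)\Big|\le9k^{-2}\sqrt{2K}\le k^{-1}\sqrt K.
\]
Consequently,
\[
\lambda^2+W\le\mathbb E_\pi w^2+k^{-1}\sqrt K\,\mathbb E_\pi w^2\le\mathbb E_\pi w^2+\tfrac16(\mathbb E_\pi w^2)^2+\tfrac32k^{-2}K.
\]
Together with (C.1), this gives the first bound.

*The bilinear bound.* Define
\[
\hat P=P-(\lambda/Z)u\phi=(\lambda/Z)\,\phi\circ(\pi-u)+\pi\circ\hat w.
\]
Write \(K=u\sum_{\alpha,\beta}\psi(\pi_{\alpha\beta}/u)\), where \(\psi(t)=t\log t-t+1\). Taylor's theorem gives \(\psi(t)\ge(t-1)^2/(2\max\{1,t\})\), and hence
\[
\sum_{\alpha,\beta}\frac{\hat P_{\alpha\beta}^2}{\max\{\pi_{\alpha\beta},u\}}\le16\lambda^2K+2W\le16U. \tag{C.2}
\]
These denominators are at most \(1/k\), and they sum to at most \(2/k\) along each row and column. By Cauchy–Schwarz,
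\[
\|\hat P\|_F^2\le16U/k,\qquad |\hat Pf|^2,\ |\hat P^\top f|^2\le128U/k.
\]
Also, \(|\hat P_{\alpha\beta}|\le\pi_{\alpha\beta}+2u\le2/k\). The same bounds hold with primes.

Because \(E^\top f=Ef'=0\),
\[
\sigma^{-2}\langle P,\mu P'\mu^\top\rangle=\lambda\lambda'+f^\top\hat PE\hat P'^\top f'+f^\top\hat P^\top E\hat P'f'+\langle E^\top\hat PE,\hat P'\rangle.
\]
The row and column bounds on \(E\) give \(\|E\|\le3\sqrt{k\Lambda}\). Each middle term is therefore at most \(384\sqrt{\Lambda/k}\,\sqrt{UU'}\) in absolute value.

For the last term, call an entry *heavy* if \(\pi'_{\alpha\beta}>k^{-3/2}\). By (C.2), the other entries of \(\hat P'\) have total square at most \(16k^{-3/2}U'\). They contribute at most \(144\Lambda k^{-1/4}\sqrt{UU'}\).

For large \(k\) and \(t\ge\sqrt k\), we have \(\psi(t)\ge t(\log k)/4\). The heavy entries thus have total \(\pi'\)-mass at most \(4K'/\log k\), and on them \(|\hat P'_{\alpha\beta}|\le2\pi'_{\alpha\beta}\). Every entry of \(E^\top\hat PE\) is at most \(9k\Lambda\cdot2/k=18\Lambda\) in absolute value. So the heavy entries contribute at most
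\[
144\Lambda K'/\log k\le K'/10.
\]
Finally, \(768\sqrt{\Lambda/k}+144\Lambda k^{-1/4}\le k^{-1/5}\) for large \(k\). This proves (5.3). ∎

## References

[1] E. Abbe and E. Boix-Adserà, *An information-percolation bound for spin synchronization on general graphs*, Annals of Applied Probability, 30 (2020).

[2] E. Abbe and C. Sandon, *Proof of the achievability conjectures for the general stochastic block model*, Communications on Pure and Applied Mathematics, 71 (2018).

[3] D. Achlioptas and A. Naor, *The two possible values of the chromatic number of a random graph*, Annals of Mathematics, 162 (2005).

[4] K. Ahn, K. Lee, H. Cha, and C. Suh, *Binary rating estimation with graph side information*, in Advances in Neural Information Processing Systems, 2018.

[5] J. Banks, C. Moore, J. Neeman, and P. Netrapalli, *Information-theoretic thresholds for community detection in sparse networks*, in Conference on Learning Theory, 2016; arXiv:1607.01760.

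[6] Y. Bilu and N. Linial, *Lifts, discrepancy and nearly optimal spectral gap*, Combinatorica, 26 (2006).

[7] Y. Deshpande, S. Sen, A. Montanari, and E. Mossel, *Contextual stochastic block models*, in Advances in Neural Information Processing Systems, 2018.

[8] J. Ding, Y. Hua, L. Slot, and D. Steurer, *Low degree conjecture implies sharp computational thresholds in stochastic block model*, preprint, 2025.

[9] S. Gong, D. Huang, and Z. Li, *Fundamental limits of community detection in contextual multi-layer stochastic block models*, arXiv:2602.08173, 2026.

[10] R. van der Hofstad, *Random Graphs and Complex Networks*, vol. 2, Cambridge University Press, 2024.

[11] J. Lei and A. Rinaldo, *Consistency of spectral clustering in stochastic block models*, Annals of Statistics, 43 (2015).

[12] Z. Ma and S. Nandy, *Community detection with contextual multilayer networks*, arXiv:2104.02960, 2021.

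[13] C. Méasson, A. Montanari, and R. Urbanke, *Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding*, IEEE Transactions on Information Theory, 54 (2008).

[14] E. Mossel, J. Neeman, and A. Sly, *Reconstruction and estimation in the planted partition model*, Probability Theory and Related Fields, 162 (2015).

[15] E. Mossel, A. Sly, and Y. Sohn, *Exact phase transitions for stochastic block models and reconstruction on trees*, in ACM Symposium on Theory of Computing, 2023.

[16] Y. Polyanskiy and Y. Wu, *Application of information-percolation method to reconstruction problems on graphs*, arXiv:1806.04195, 2018.

[17] F. Ricci-Tersenghi, G. Semerjian, and L. Zdeborová, *Typology of phase transitions in Bayesian inference problems*, Physical Review E, 99 (2019).

[18] A. Sly, *Reconstruction for the Potts model*, Annals of Probability, 39 (2011).

[19] H. Tabanelli, P. Mergny, L. Zdeborová, and F. Krzakala, *Computational thresholds in multi-modal learning via the spiked matrix-tensor model*, arXiv:2506.02664, 2025.

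[20] P. Zhang, C. Moore, and L. Zdeborová, *Phase transitions in semisupervised clustering of sparse networks*, Physical Review E, 90 (2014).

[21] Q. Zhang, G. Suh, C. Suh, and V. Y. F. Tan, *MC2G: An efficient algorithm for matrix completion with social and item similarity graphs*, arXiv:2006.04373, 2020.

[22] Q. Zhang, V. Y. F. Tan, and C. Suh, *Community detection and matrix completion with two-sided graph side-information*, arXiv:1912.04099, 2019. A later version is titled *Community detection and matrix completion with social and item similarity graphs*.
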